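# The price of guaranteed definiteness in low-rank covariance compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing an off-diagonal block of a covariance matrix with its truncated singular value decomposition (SVD) is optimally accurate, but it can destroy positive definiteness. Conditioning on a few linear combinations of the data also produces a low-rank block, and it preserves both definiteness and the marginal distributions. This work determines how much accuracy that guarantee costs. If a normalized cross-covariance is within $\varepsilon$ of rank $r$ in the spectral norm, then conditioning on $kr$ suitable linear combinations gives error at most $\sqrt2\,\varepsilon^{k/(k+1)}$, regardless of dimension and condition number. No definite approximation with the correct marginals and rank below $(k+1)r$ has a better worst-case exponent, and every one of these exponents arises from a stationary analytic kernel on well-separated points. Matching the truncated SVD up to a constant therefore takes rank $\Theta(r\log(1/\varepsilon))$ in the worst case. We extend the same exponent to matrices with many blocks, for any format defined by the ranks of off-diagonal block rows. We also give a hierarchical conditioning scheme that, after a logarithmic increase in rank, is quasi-optimal in every unitarily invariant norm and in Kullback–Leibler divergence at once.

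## 1 Introduction

Large Gaussian process (GP) computations often rely on the cross-covariance between two groups of measurements being nearly low-rank. Consider a mean-zero Gaussian vector $y=[y_1,y_2]$ with covariance matrix $\Sigma$, and an approximation $\tilde\Sigma$ in which only the off-diagonal block has been changed:
$$
\Sigma=\begin{bmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{12}^T&\Sigma_{22}\end{bmatrix},\qquad
\tilde\Sigma=\begin{bmatrix}\Sigma_{11}&\tilde\Sigma_{12}\\ \tilde\Sigma_{12}^T&\Sigma_{22}\end{bmatrix}.
$$
We call $\tilde\Sigma_{12}$ *valid* if $\tilde\Sigma$ is positive semidefinite, so that it describes an actual joint distribution with the correct marginals. The rank-$r$ truncated SVD has the smallest possible spectral norm error, $\sigma_{r+1}(\Sigma_{12})$, but it need not be valid.

Arora and Geoga [2, Section 4.3] recently proposed to compress the block by conditioning instead. They replace the density $p(y_1,y_2)$ with $p(y_1)\,p(y_2\mid Q^Ty_1)$ for a matrix $Q$ with few columns, which is valid at every rank. They measure accuracy by Kullback–Leibler (KL) divergence, and they point out that their low-rank block is not designed to be accurate in a traditional metric such as the spectral norm. This leaves a natural question. *Can conditioning be made as accurate as the truncated SVD in the SVD's own norm? If not, is the obstacle conditioning, or validity itself?*

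Existing ways of preserving definiteness fall into two groups. Methods in the first group add semidefinite corrections to diagonal blocks or Schur complements [4, 16, 17]. This keeps the absolute error small, but it changes the marginals, and it can inflate small variances by very large factors. Methods in the second group leave the diagonal blocks alone. They compress the whitened block $\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}$, as in canonical correlation analysis [10, 18, 19], or they condition on landmark points [6, 11]. Truncating the whitened block has spectral error at most $\{\kappa(\Sigma_{11})\kappa(\Sigma_{22})\}^{1/2}\sigma_{r+1}(\Sigma_{12})$, where $\kappa$ is the condition number, and this says little for typical kernel matrices. Quasi-optimal hierarchical approximations have been obtained without a definiteness constraint [1], and the constraint remains a practical concern in hierarchical covariance estimation [3]. We are not aware of an earlier comparison between the best valid and the best unconstrained approximations that is free of condition numbers, or of any lower bound.

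In this work, we show that the obstacle is validity itself, and that conditioning on the right linear combinations is optimal among all valid approximations in the worst case. Table 1 gives the trade-off.

| permitted rank $q$ | worst-case error of the best valid approximation |
|---|---|
| $r\le q<2r$ | $\varepsilon^{1/2}$ |
| $2r\le q<3r$ | $\varepsilon^{2/3}$ |
| $kr\le q<(k+1)r$ | $\varepsilon^{k/(k+1)}$ |
| $q=r\lceil\log(1/\varepsilon)\rceil$ | $\varepsilon$ |

*Table 1: Sharp orders as $\varepsilon\to0$, when the diagonal blocks have norm at most one and $\sigma_{r+1}(\Sigma_{12})\le\varepsilon$. Each is attained by conditioning.*

Several of our tools come from elsewhere. Splitting a vector along spectral subspaces to obtain a nearly invariant subspace is the device in the proof of the Weyl–von Neumann theorem [12, Section X.2]. Our hierarchical scheme is a top-down relative of the multiscale models of Irving and Willsky [10] and the scaled projections of Xing and Chow [19]. Our stationary example uses the mirror symmetry behind perfect state transfer in spin chains [7]. The contribution here is the choice of linear combinations, the sharp trade-off, and its extension to many blocks.

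Section 2 treats two blocks and Section 3 treats many. Section 4 gives three closed-form demonstrations, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Conditioning in the spectral norm

Throughout, $\|\cdot\|$ is the spectral norm, $\dagger$ denotes the pseudoinverse, and logarithms are natural. We call $\Sigma$ *normalized* if $\|\Sigma_{11}\|\le1$ and $\|\Sigma_{22}\|\le1$, which can be arranged by changing the units of $y_1$ and $y_2$.

### 2.1 Probabilistic idea: splitting Kriging weights by variance scale

For a summary $s=Q^Ty_1$, we have $E[y_1\mid s]=Ty_1$ with
$$
T=\Sigma_{11}Q\,(Q^T\Sigma_{11}Q)^\dagger Q^T. \tag{1}
$$
The distribution $p(y_1)p(y_2\mid s)$ has the correct marginals and cross-covariance $T\Sigma_{12}$. Its error
$$
(I-T)\Sigma_{12}=\operatorname{Cov}(y_1,y_2\mid s)
$$
is the covariance that the summary leaves unexplained. Define
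$$
\gamma_q=\inf_{Q\text{ with }q\text{ columns}}\|(I-T)\Sigma_{12}\|,\qquad
\delta_q=\min_{\tilde\Sigma_{12}\text{ valid, rank}\le q}\|\Sigma_{12}-\tilde\Sigma_{12}\|.
$$
Then $\sigma_{q+1}(\Sigma_{12})\le\delta_q\le\gamma_q$.

Let $U$ hold the $r$ dominant left singular vectors of $\Sigma_{12}$. If $\Sigma_{11}$ is invertible, the Kriging weights $Q=\Sigma_{11}^{-1}U$ give $TU=U$, so the dominant part of the block is reproduced exactly. The difficulty is that $T$ is an oblique projector, and it can greatly amplify the remainder. This happens because a single linear combination mixes directions of very different variance. The remedy is to condition on each variance scale separately.

**Lemma 1.** *Let $P_1,\dots,P_k$ be the spectral projectors of $\Sigma_{11}$ for disjoint sets of positive eigenvalues, where the ratio of any two eigenvalues in the same set is at most $\chi$. Let $P_0=I-\sum_{j=1}^kP_j$. For any matrix $Z$, put*
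$$
Q=[P_1Z,\ \dots,\ P_kZ]. \tag{2}
$$
*Then $T$ commutes with $P_0$, fixes every column of $(I-P_0)\Sigma_{11}Z$, and satisfies*
$$
\max\{\|T\|,\|I-T\|\}\le\tfrac12\big(\chi^{1/2}+\chi^{-1/2}\big).
$$

We refer to (2) as *slicing* $Z$ with ratio $\chi$.

### 2.2 Efficiency analysis for two blocks

Directions of very small variance can be ignored, since they carry little covariance with anything. Balancing that cutoff against the width of the slices gives our first result.

**Theorem 1.** *Let $\Sigma$ be normalized, with $\sigma_{r+1}(\Sigma_{12})\le\varepsilon$ for some $0<\varepsilon<1$. For every $k\ge1$,*
$$
\gamma_{kr}\le\sqrt2\,\varepsilon^{k/(k+1)}.
$$
*If $\Sigma_{11}$ is invertible, then also*
$$
\gamma_{kr}\le\cosh\!\Big(\frac{\log\kappa(\Sigma_{11})}{2k}\Big)\,\sigma_{r+1}(\Sigma_{12}).
$$

The first bound depends on neither the dimension nor the conditioning of $\Sigma$. The second is useful with measurement noise. If $y_1$ consists of $n$ measurements with kernel $K$ and noise variance $\tau^2$, then $\kappa(\Sigma_{11})\le1+nK(0)/\tau^2$, so a logarithmic number of slices comes within any fixed factor greater than one of the SVD.

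The linear combinations for the first bound are computed as follows.

**Algorithm 1: Sliced conditioning**

1. Compute the $r$ dominant left singular vectors $U$ of $\Sigma_{12}$, and set $\theta=\varepsilon^{1/(k+1)}$.
2. For $j=1,\dots,k$, let $P_j$ be the spectral projector of $\Sigma_{11}$ for the interval $(\theta^{2j},\theta^{2j-2}]$.
3. Condition on $Q^Ty_1$, with $Q$ given by (2) for $Z=\Sigma_{11}^\dagger U$.

### 2.3 Lower bounds for arbitrary valid approximations

One might expect a more general construction to do better than conditioning. The next result shows that none does. It also covers approximations that inflate all variances by a bounded factor $\lambda$.

**Theorem 2.** *Let $k,r,q$ be positive integers and let $\lambda\ge1$. Suppose that*
$$
\beta=1-\frac{\lambda q}{(k+1)r}>0,\qquad 0<\varepsilon\le(\beta/4)^k.
$$
*There is a normalized positive definite $\Sigma$ with $\sigma_{r+1}(\Sigma_{12})\le\varepsilon$ and the following property. Every positive semidefinite $\tilde\Sigma$ with $\tilde\Sigma_{11}\preceq\lambda\Sigma_{11}$, $\tilde\Sigma_{22}\preceq\lambda\Sigma_{22}$ and $\operatorname{rank}\tilde\Sigma_{12}\le q$ satisfies*
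$$
\|\Sigma_{12}-\tilde\Sigma_{12}\|\ge\frac{\beta^2}{8}\,\varepsilon^{k/(k+1)}.
$$

The example has $k+1$ variance scales on each side. Scale $i$ of $y_1$ is strongly correlated with scale $k-i$ of $y_2$, so all of these covariances have the same size. A matrix of rank $r$ can reproduce them all, but only by assigning correlations far greater than one to pairs of small scales. The SVD does not notice this, because the corresponding covariances are tiny. A valid approximation has to spend rank on each strongly correlated pair.

**Corollary 1.** *Let suprema range over all normalized $\Sigma$, of any size, with $\sigma_{r+1}(\Sigma_{12})\le\varepsilon$.*

*(a) For fixed $q\ge r\ge1$ and $k=\lfloor q/r\rfloor$, both $\sup\delta_q$ and $\sup\gamma_q$ have exact order $\varepsilon^{k/(k+1)}$ as $\varepsilon\to0$.*

*(b) For $0<\varepsilon<1/4$, the smallest $q$ with $\sup\delta_q\le4\varepsilon$ lies between $\frac{r}{15}\log(1/\varepsilon)$ and $r\lceil\log(1/\varepsilon)\rceil$. The same holds for $\gamma_q$.*

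The assumptions usual in GP modeling do not remove the obstruction. A *spectral mixture kernel* [14] is a finite positive combination of functions $e^{-\mu t^2}\cos(\omega t)$ with $\mu>0$, so it is stationary and analytic everywhere.

**Theorem 3.** *For every $k\ge1$ there is a GP $f$ on $\mathbb R$ with a spectral mixture kernel such that, for*
$$
y_1=[f(ih)]_{i=0}^k,\qquad y_2=[f(\pi/2+jh)]_{j=0}^k,
$$
*we have $\sigma_2(\Sigma_{12})=\mathcal O(h^{k+1})$ as $h\to0$, while $\delta_k\ge ch^k$ for some $c>0$ and all small $h$. This remains true with independent measurement noise of variance $o(h^{2k})$.*

Thus every exponent in Table 1 is attained, with $r=1$, by a fixed smooth kernel and two well-separated groups of points.

## 3 Definite compression with many blocks

Now let the indices be partitioned into $b$ blocks. We call $\tilde\Sigma$ valid if it is positive semidefinite and has the same $b$ diagonal blocks as $\Sigma$. For a symmetric matrix $M$ and a union of blocks $S$, the *cut rank* of $M$ at $S$ is $\operatorname{rank}M_{S,S^c}$.

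Several standard formats are defined by cut ranks. The hierarchically semiseparable (HSS) rank is the largest cut rank over the nodes of a binary tree whose leaves are the blocks [15]. The sequentially semiseparable rank is the largest cut rank over initial segments of the blocks.

### 3.1 Hierarchical conditioning

Arora and Geoga [2, Section 5] suggest developing a hierarchical version of their approximation. We give one here. Fix a binary tree with levels $0,\dots,L$, each of which partitions the indices. Assign a summary $s_S=Q_S^Ty_S$ to each non-root node $S$, and start from $y\sim\mathcal N(0,\Sigma)$. For $\ell=1,\dots,L$ in turn, redraw each $y_S$ at level $\ell$ independently from the true conditional $p(y_S\mid s_S)$, evaluated at the current value of $s_S$. Let $\tilde\Sigma$ be the covariance of the result.

The following theorem compares $\tilde\Sigma$ with two competitors at once. One may think of $\hat\Sigma$ as the best HSS approximation in norm, possibly indefinite, and of $\Sigma'$ as the best in KL divergence. We write $D_{KL}(\Sigma\,\|\,\Sigma')$ for the divergence between the corresponding mean-zero Gaussian laws.

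**Theorem 4.** *Let $\Sigma\succ0$. Let $\hat\Sigma$ be symmetric and $\Sigma'\succ0$, both of HSS rank at most $r$, and put*
$$
k=\max\Big\{1,\ \Big\lceil\tfrac12\sqrt L\,\log\kappa(\Sigma)\Big\rceil\Big\}.
$$
*At each non-root node, let $Z_S$ be a basis for the combined column space of $\Sigma_{SS}^{-1}\hat\Sigma_{S,S^c}$ and $(\Sigma'_{SS})^{-1}\Sigma'_{S,S^c}$. Obtain $Q_S$ by slicing $Z_S$ with ratio $e^{2/\sqrt L}$, using at most $k$ slices that cover the spectrum of $\Sigma_{SS}$. Then $\tilde\Sigma$ is valid, is positive definite, and has HSS rank at most $2kr$. It satisfies*
$$
\|\tilde\Sigma-\Sigma\|_{\rm ui}\le(1+e)\,L\,\|\hat\Sigma-\Sigma\|_{\rm ui}
$$
*in every unitarily invariant norm, and*
$$
\|\tilde\Sigma-\Sigma\|_F\le(1+e)\,\|\hat\Sigma-\Sigma\|_F,\qquad
D_{KL}(\Sigma\,\|\,\tilde\Sigma)\le L\,D_{KL}(\Sigma\,\|\,\Sigma').
$$

The logarithmic cost in rank is paid once and does not compound from level to level. It is already necessary for a constant-factor spectral bound when $L=1$. Indeed, the example of Theorem 2 with $\beta\ge1/2$ and $\varepsilon=C^{-(k+1)}$, for a large constant $C$, has $\log\kappa(\Sigma)=\mathcal O(k)$.

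### 3.2 Repairing an arbitrary rank-structured approximation

For small $k$, the norms of the projectors in the preceding scheme can multiply across levels. A different construction retains the sharp exponent for every $k$, and it does not refer to a tree at all.

**Theorem 5.** *Let $\Sigma\succeq0$ with $\|\Sigma\|\le1$, and let $\hat\Sigma$ be symmetric with $\|\hat\Sigma-\Sigma\|\le\varepsilon$ for some $0<\varepsilon<1$. For every $k\ge1$ there is a valid $\tilde\Sigma$ such that*
$$
\operatorname{rank}\tilde\Sigma_{S,S^c}\le k\operatorname{rank}\hat\Sigma_{S,S^c}\quad\text{for every union of blocks }S,
$$
*and, for all pairs of blocks $i,l$,*
$$
\|\tilde\Sigma_{il}-\Sigma_{il}\|\le24(k+1)\,\varepsilon^{k/(k+1)}.
$$
*In particular, $\|\tilde\Sigma-\Sigma\|\le24(k+1)(b-1)\,\varepsilon^{k/(k+1)}$.*

The blockwise bound is independent of the dimension, the number of blocks, and the format. Its exponent is sharp by Theorem 2.

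The construction replaces spectral slices with a decreasing sequence of noise variances. Let $\theta=\varepsilon^{1/(k+1)}$, $t_j=\theta^{2j}$, $m=\lfloor k/2\rfloor$ and $k'=\lceil k/2\rceil$. Define
$$
g_0(x)=x,\qquad g_j(x)=\frac{t_jx}{x+t_j},\qquad \psi_j=g_{j-1}-g_j\qquad(1\le j\le m), \tag{3}
$$
and set $\psi_{m+1}=g_m$ if $k$ is odd. The matrix $g_j(\Sigma)$ is the posterior covariance of $y$ after it is observed with noise variance $t_j$. So $\psi_j(\Sigma)$ is the covariance of what is learned at one step of lowering the noise. Each of these components is approximated, and then corrected within the blocks, separately.

**Algorithm 2: Repair of a rank-structured approximation**

1. Set $H=\hat\Sigma+\varepsilon I$. Form $\psi_j(H)$ for $j=1,\dots,k'$, and denote its diagonal blocks by $M_{ji}$.
2. For each block $i$, find square matrices $G_{1i},\dots,G_{k'i}$ satisfying
$$
\sum_{j=1}^{k'}G_{ji}M_{ji}G_{ji}^T\preceq\Sigma_{ii},\qquad
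\|(I-G_{ji})M_{ji}^{1/2}\|\le3\varepsilon\theta^{-j}\quad\text{for all }j. \tag{4}
$$
3. With $G_j=\operatorname{diag}(G_{j1},\dots,G_{jb})$, form $\sum_jG_j\psi_j(H)G_j^T$ and replace its diagonal blocks with the $\Sigma_{ii}$.

The proof shows that the convex constraints (4) are always feasible and that any solution will do. The algorithm never reads an off-diagonal block of $\Sigma$. Its main steps are $m$ shifted inversions of $H$, for which fast structured solvers are available [15], and one convex problem per block, whose size depends only on $k$ and the size of that block.

## 4 Demonstrations

### 4.1 The squared exponential kernel on four points

Take $K(t)=e^{-t^2/2}$, with $y_1$ measured at $\{0,h\}$ and $y_2$ at $\{1,1+h\}$. Write $\rho=e^{-h^2/2}$. Since $\det\Sigma_{12}=e^{-1}(1-\rho^2)$ and $\sigma_1(\Sigma_{12})\to2e^{-1/2}$, we have $\sigma_2(\Sigma_{12})\sim\frac12e^{-1/2}h^2$.

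Both diagonal blocks have eigenvectors $v_\pm=[1,\pm1]^T/\sqrt2$ with eigenvalues $1\pm\rho$. A direct computation gives
$$
v_+^T\Sigma_{12}v_-=-v_-^T\Sigma_{12}v_+=e^{-1/2}\rho\sinh h.
$$
By facts (F1) and (F2) in the appendix, a valid block of rank one satisfies
$$
|v_+^T\tilde\Sigma_{12}v_-|+|v_-^T\tilde\Sigma_{12}v_+|\le\sqrt{1-\rho^2}.
$$
Therefore
$$
\delta_1\ge e^{-1/2}\rho\sinh h-\tfrac12\sqrt{1-\rho^2}=\big(e^{-1/2}-\tfrac12\big)h+\mathcal O(h^3).
$$
The square-root loss thus occurs for this standard kernel. At $h=0.01$ the truncated SVD has error about $3.0\times10^{-5}$, while every valid rank-one block has error above $10^{-3}$.

### 4.2 Existing choices of linear combinations

Let $\Sigma_{11}=\Sigma_{22}=\operatorname{diag}(1,tI_q)$ and $\Sigma_{12}=\operatorname{diag}(\frac12,\frac34tI_q)$ with $t$ small. The matrix of Kriging weights and the whitened block both equal $\operatorname{diag}(\frac12,\frac34I_q)$. So the $q$ dominant singular vectors of the Kriging weights, as used in [2], and the $q$ leading canonical variates both omit the first coordinate. Their spectral error is $1/2$, although $\sigma_2(\Sigma_{12})=3t/4$. Neither choice satisfies a bound like that of Theorem 1 at any fixed rank.

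### 4.3 Overlapping exact blocks

Strongly admissible formats also keep the covariances between neighboring blocks exact. Theorem 5 has no general analogue in that setting. Take three blocks with $y_2=[y_1,y_3]$, and retain every block except $\Sigma_{13}$. The retained blocks force $y_2=[y_1,y_3]$ almost surely in any completion, so the only semidefinite completion is $\Sigma$ itself. Yet $\Sigma_{13}=\varepsilon I$ is possible, and this has full rank however small $\varepsilon$ is.

## 5 Discussion

We have determined the worst-case cost of requiring a low-rank cross-covariance to be compatible with its marginals. At equal rank the cost is half of the correct digits, and recovering all but a bounded number of them takes a logarithmic factor in rank. Conditioning on linear combinations achieves the optimal trade-off, provided that the combinations are separated by variance scale.

Some questions remain. We do not know whether the factor $\sqrt L$ in the rank in Theorem 4 is necessary, or whether the factor $b-1$ in the last bound of Theorem 5 can be removed. Slicing as described requires an eigendecomposition, and it would be useful to obtain the same guarantees from a few shifted solves. Finally, our analysis is for the worst case and in exact arithmetic. The cost for a particular kernel and design may be much smaller, and we have not studied it numerically.

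## Appendix: Proofs

We use the following standard facts [5, 9, 13].

- **(F1)** A symmetric two-by-two block matrix with semidefinite diagonal blocks $A$ and $D$ is positive semidefinite if and only if its off-diagonal block equals $A^{1/2}RD^{1/2}$ for some $R$ with $\|R\|\le1$.
- **(F2)** The absolute values of the antidiagonal entries of a square matrix $R$ sum to at most its nuclear norm, and hence to at most $\|R\|\operatorname{rank}R$.
- **(F3)** (Wielandt's inequality.) If $A\succ0$, $\kappa(A)\le\chi$ and $u^Tv=0$, then $|u^TAv|\le\frac{\chi-1}{\chi+1}(u^TAu)^{1/2}(v^TAv)^{1/2}$.
- **(F4)** If $X,Y\succeq0$, then $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$. If $X,Y\succeq\mu I$ with $\mu>0$, then $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|/(2\sqrt\mu)$.

### Proof of Lemma 1

Write $A=\Sigma_{11}$. The matrix $Q^TAQ$ is block diagonal, so $T$ commutes with every $P_j$ and vanishes on the range of $P_0$. On the range of $P_j$ with $j\ge1$, it equals $A^{1/2}\Pi_jA^{-1/2}$, where $\Pi_j$ is the orthogonal projector onto the column space of $A^{1/2}P_jZ$. Hence $TAP_jZ=AP_jZ$, and summing over $j$ gives the second claim.

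For $x$ in the range of $P_j$, we can write $Tx=A^{1/2}u$ and $(I-T)x=A^{1/2}v$ with $u\perp v$ in that range. Apply (F3) to the restriction of $A$, and put $c=(\chi-1)/(\chi+1)$. Then
$$
\|x\|^2\ge\|Tx\|^2+\|(I-T)x\|^2-2c\|Tx\|\,\|(I-T)x\|\ge(1-c^2)\max\{\|Tx\|^2,\|(I-T)x\|^2\}.
$$
Finally, $(1-c^2)^{-1/2}=\frac12(\chi^{1/2}+\chi^{-1/2})\ge1$, and the ranges of $P_0,\dots,P_k$ are orthogonal and invariant under $T$. ∎

### Proof of Theorem 1

Use Algorithm 1, so that $\chi=\theta^{-2}$ and $P_0$ is the spectral projector for $[0,\theta^{2k}]$. We have $(I-P_0)\Sigma_{11}Z=(I-P_0)U$. Lemma 1 gives $(I-T)(I-P_0)U=0$ and $\|I-T\|\le1/\theta$. Since $TP_0=0$,
$$
(I-T)\Sigma_{12}=P_0\Sigma_{12}+(I-T)(I-P_0)(I-UU^T)\Sigma_{12}.
$$
By (F1), the first term has norm at most $\|P_0\Sigma_{11}^{1/2}\|\le\theta^k$. The second has norm at most $\varepsilon/\theta=\theta^k$. Their ranges are orthogonal, so the sum has norm at most $\sqrt2\,\theta^k$.

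If $\Sigma_{11}$ is invertible, cover its whole spectrum with $k$ slices of ratio $\chi=\kappa(\Sigma_{11})^{1/k}$. Then $P_0=0$, and the same identity with Lemma 1 gives the second bound. ∎

### Proof of Theorem 2

Let $\eta=\beta/2$ and $\theta=(\beta\varepsilon/4)^{1/(k+1)}$. The hypothesis on $\varepsilon$ gives $\theta\le\eta/2$. With indices $0\le i,j\le k$, define $a=\operatorname{diag}(\theta^i)$ and
$$
R_{ij}=\begin{cases}(1-\eta)\,\eta^{k-i-j},& i+j\le k,\\ 0,& i+j>k.\end{cases}
$$
The matrix $R$ is symmetric and nonnegative, with row sums at most $1-\eta^{k+1}$. So $\|R\|\le1-\eta^{k+1}$. Set
$$
\Sigma_{11}=\Sigma_{22}=a^2\otimes I_r,\qquad \Sigma_{12}=(aRa)\otimes I_r.
$$
Then $\Sigma$ is normalized, and its smallest eigenvalue is at least $\theta^{2k}\eta^{k+1}$.

The rank-one matrix with entries $(1-\eta)\eta^k(\theta/\eta)^{i+j}$ agrees with $aRa$ wherever $i+j\le k$. Their difference is symmetric, and its absolute row sums are at most
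$$
\eta^k\sum_{l\ge k+1}(\theta/\eta)^l\le2\theta^{k+1}/\eta=\varepsilon.
$$
Thus $\sigma_{r+1}(\Sigma_{12})\le\varepsilon$.

Now let $\tilde\Sigma$ be as in the statement. It remains semidefinite when its diagonal blocks are increased to $\lambda\Sigma_{11}$ and $\lambda\Sigma_{22}$. By (F1),
$$
\tilde\Sigma_{12}=(a\otimes I_r)\,\tilde R\,(a\otimes I_r),\qquad\|\tilde R\|\le\lambda,\qquad\operatorname{rank}\tilde R\le q.
$$
Let $J$ be the Kronecker product of the $(k+1)\times(k+1)$ reversal permutation with $I_r$, and let $N=(k+1)r$. Since $(a\otimes I_r)J(a\otimes I_r)=\theta^kJ$,
$$
\operatorname{tr}(J\Sigma_{12})=\theta^k(1-\eta)N,\qquad
\operatorname{tr}(J\tilde\Sigma_{12})=\theta^k\operatorname{tr}(J\tilde R)\le\theta^k\lambda q.
$$
It follows that
$$
\|\Sigma_{12}-\tilde\Sigma_{12}\|\ge\frac1N\operatorname{tr}\big(J(\Sigma_{12}-\tilde\Sigma_{12})\big)\ge\theta^k(\beta-\eta)=\frac\beta2\Big(\frac{\beta\varepsilon}4\Big)^{k/(k+1)}\ge\frac{\beta^2}8\,\varepsilon^{k/(k+1)}.\qquad∎
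$$

### Proof of Corollary 1

Part (a) follows from Theorem 1, Theorem 2 with $\lambda=1$, and $\delta_q\le\gamma_q$.

For the upper bound in (b), take $k=\lceil\log(1/\varepsilon)\rceil$ in Theorem 1. Then $\gamma_{kr}\le\sqrt2\,e\,\varepsilon<4\varepsilon$.

For the lower bound, suppose that $\sup\delta_q\le4\varepsilon<1$. The example with all blocks equal to $I_r$ shows that $q\ge r$. Define $k$ by $k+1=\lceil2q/r\rceil$, so that $k\ge1$, $k+1\le3q/r$, and $\beta\ge1/2$. If $\varepsilon\le8^{-k}$, Theorem 2 gives $\varepsilon^{k/(k+1)}/32\le4\varepsilon$, that is, $\log(1/\varepsilon)\le(k+1)\log128$. If $\varepsilon>8^{-k}$, the same inequality is immediate. Since $3\log128<15$, we obtain $q\ge\frac r{15}\log(1/\varepsilon)$. ∎

### Proof of Theorem 3

Let $\alpha=\pi/2$. For a smooth stationary kernel $K$, define $(k+1)\times(k+1)$ matrices by
$$
M_{ij}=(-1)^iK^{(i+j)}(0),\qquad N_{ij}=(-1)^iK^{(i+j)}(\alpha).
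$$
These are the covariance of $[f^{(i)}(0)]_{i=0}^k$ and its cross-covariance with $[f^{(j)}(\alpha)]_{j=0}^k$. If $M\succ0$ has lower Cholesky factor $C$, put $R(K)=C^{-1}NC^{-T}$. This depends continuously on the derivatives of $K$ of order at most $2k$ at $0$ and $\alpha$. We call the vector $[K^{(l)}(\alpha)]_{l=0}^k$ the *jet* of $K$.

*Step 1: a kernel with perfect antidiagonal correlations.* Let $K_0(t)=\cos^kt$. Its spectral measure has $k+1$ atoms, so the process spans a $(k+1)$-dimensional space of random variables. No nonzero polynomial of degree at most $k$ vanishes on all the atoms, so $M\succ0$. The whitened derivatives at $0$ and at $\alpha$ are therefore two orthonormal bases of the same space, and $R(K_0)$ is orthogonal.

The jet of $K_0$ is $[0,\dots,0,(-1)^kk!]$. Thus $N_{ij}=0$ for $i+j<k$, and the same holds for $R(K_0)$ because $C^{-1}$ is lower triangular. An orthogonal matrix with this pattern has all antidiagonal entries equal to $\pm1$.

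*Step 2: spectral mixture kernels realize every jet.* The jets of nonnegative combinations of $\cos(\omega t)$, $\omega>0$, form a convex cone. If this cone were not all of $\mathbb R^{k+1}$, it would lie in a half-space. There would then be polynomials $p_1,p_2$, not both zero, with
$$
p_1(\omega)\cos(\omega\alpha)+p_2(\omega)\sin(\omega\alpha)\ge0\quad\text{for all }\omega>0.
$$
Taking $\omega\alpha=n\pi$ for large integers $n$ forces $p_1=0$, and taking $\omega\alpha=(n+\frac12)\pi$ forces $p_2=0$. This is a contradiction. Multiplication by $e^{-t^2}$ acts on jets by an invertible linear map. Hence there are spectral mixture kernels $E_l^\pm$ whose jets are plus and minus the coordinate vectors, $l=0,\dots,k$.

*Step 3: the kernel.* For $u>0$, consider the jet $(-1)^kk!\,[u^{k-l}]_{l=0}^k$, and let $d_l(u)$ be the entries of its difference from the jet of $e^{-ut^2}K_0(t)$. Both jets tend to that of $K_0$, so $d_l(u)\to0$ as $u\to0$. Define the spectral mixture kernel
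$$
K_u(t)=e^{-ut^2}K_0(t)+\sum_{l=0}^k|d_l(u)|\,E_l^{\operatorname{sign}d_l(u)}(t),
$$
omitting terms with $d_l(u)=0$. By construction,
$$
K_u(\alpha+t)=(-1)^kk!\,u^ke^{t/u}+\mathcal O(|t|^{k+1}). \tag{5}
$$
As $u\to0$, all derivatives of $K_u$ converge pointwise to those of $K_0$. By Step 1, we can fix $u$ so that $M\succ0$ and $\sum_i|R(K_u)_{i,k-i}|>k+\frac12$.

*Step 4: the two estimates.* The $(i,j)$ entry of $\Sigma_{12}$ is $K_u(\alpha+(j-i)h)$. By (5), $\Sigma_{12}$ is within $\mathcal O(h^{k+1})$ of a rank-one matrix, which proves the first claim.

Let $\Delta_h$ be the lower triangular matrix whose row $i$ computes the $i$th forward difference divided by $h^i$. Then $\Delta_h\Sigma_{11}\Delta_h^T\to M$ and $\Delta_h\Sigma_{12}\Delta_h^T\to N$. Noise of variance $o(h^{2k})$ changes neither limit. Let $C_h$ be the lower Cholesky factor of $\Delta_h\Sigma_{11}\Delta_h^T$, and put $W=C_h^{-1}\Delta_h$. Then $W$ whitens $\Sigma_{11}=\Sigma_{22}$, its row $i$ has norm $\mathcal O(h^{-i})$, and $W\Sigma_{12}W^T\to R(K_u)$.

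If $\tilde\Sigma_{12}$ is valid with rank at most $k$, then $W\tilde\Sigma_{12}W^T$ has norm at most one and rank at most $k$. By (F2), for all small $h$,
$$
\frac12\le\sum_{i=0}^k\Big|\big[W(\Sigma_{12}-\tilde\Sigma_{12})W^T\big]_{i,k-i}\Big|\le\mathcal O(h^{-k})\,\|\Sigma_{12}-\tilde\Sigma_{12}\|.\qquad∎
$$

### Proof of Theorem 4

Since $\kappa(\Sigma_{SS})\le\kappa(\Sigma)\le e^{2k/\sqrt L}$, the required slices exist. Let $T_S$ be the matrix (1) for node $S$. Lemma 1, with $P_0=0$, gives
$$
T_S\hat\Sigma_{S,S^c}=\hat\Sigma_{S,S^c},\qquad \|T_S\|\le\cosh(1/\sqrt L)\le e^{1/(2L)}. \tag{6}
$$
Let $T^{(\ell)}$ be block diagonal with the blocks $T_S$ at level $\ell$, and put $W_\ell=T^{(L)}\cdots T^{(\ell)}$. Then $\|W_\ell\|^2\le e$.

*Structure.* Step $\ell$ replaces $y_S$ with $T_Sy_S$ plus independent noise of covariance $(I-T_S)\Sigma_{SS}$. If $y_S$ had its true marginal before this step, it has it afterward. By induction, all diagonal blocks at level $\ell$ are exact after step $\ell$, so $\tilde\Sigma$ is valid.

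Just after the step at which $S$ is redrawn, the cross-covariance between $y_S$ and $y_{S^c}$ has $T_S$ as a left factor. Later steps only multiply it on the left and right. Its final rank is therefore at most $\operatorname{rank}T_S\le2kr$.

*Norm bounds.* Let $O_\ell$ be the part of $\Sigma$ that couples siblings at level $\ell$, padded with zeros, and define $\hat O_\ell$ likewise from $\hat\Sigma$. These blocks are exact before step $\ell$, and are then acted on by steps $\ell,\dots,L$. Hence
$$
\tilde\Sigma-\Sigma=\sum_{\ell=1}^L\big(W_\ell O_\ell W_\ell^T-O_\ell\big).
$$
If $S$ is a node at level $\ell$ or deeper, the rows of $\hat O_\ell$ indexed by $S$ consist of zero columns and columns of $\hat\Sigma_{S,S^c}$. By (6), $W_\ell\hat O_\ell W_\ell^T=\hat O_\ell$. With $E_\ell=O_\ell-\hat O_\ell$, the $\ell$th summand is therefore $W_\ell E_\ell W_\ell^T-E_\ell$, and its norm is at most $(1+e)\|E_\ell\|_{\rm ui}$.

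Let $X$ be the block diagonal part of $\Sigma-\hat\Sigma$ at level $\ell-1$. Then $E_\ell=\frac12(X-VXV)$, where $V$ is the diagonal matrix equal to $1$ on left children and $-1$ on right children. Taking a block diagonal part does not increase a unitarily invariant norm [5], so $\|E_\ell\|_{\rm ui}\le\|\Sigma-\hat\Sigma\|_{\rm ui}$. Summing over $\ell$ gives the first bound. The summands have disjoint supports, as do the $E_\ell$. Their squared Frobenius norms therefore add, which gives the second bound.

*KL bound.* Let $p$ and $p'$ be the laws with covariances $\Sigma$ and $\Sigma'$. Let $p_\ell$ be the law after step $\ell$, with $p_0=p$. Fix $\ell$, discard redundant columns of each $Q_S$, and let $s$ collect the summaries at level $\ell$. Redrawing leaves $s$ unchanged, so
$$
p_\ell(y)=p_{\ell-1}(s)\prod_Sp(y_S\mid s_S).
$$
In particular $p_\ell$ is nondegenerate, and $\tilde\Sigma\succ0$. The chain rule and the data processing inequality [8] give
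$$
D_{KL}(p\,\|\,p_\ell)\le D_{KL}(p\,\|\,p_{\ell-1})+c_\ell,\qquad
c_\ell=\mathbb E_p\,D_{KL}\Big(p(y\mid s)\,\Big\|\,\prod_Sp(y_S\mid s_S)\Big).
$$
The column space of $Q_S$ contains that of $Z_S$, and hence contains the Kriging weights for predicting $y_{S^c}$ from $y_S$ under $p'$. Under $p'$, the residual of $y_S$ given $s_S$ is thus uncorrelated with both $s_S$ and $y_{S^c}$. These residuals are therefore mutually independent and independent of $s$, so $p'(y\mid s)=\prod_Sp'(y_S\mid s_S)$. Consequently,
$$
D_{KL}(p\,\|\,p')\ge\mathbb E_p\,D_{KL}\big(p(y\mid s)\,\|\,p'(y\mid s)\big)
=c_\ell+\sum_S\mathbb E_p\,D_{KL}\big(p(y_S\mid s_S)\,\|\,p'(y_S\mid s_S)\big)\ge c_\ell.
$$
Summing over $\ell$ completes the proof. ∎

### Proof of Theorem 5

We analyze Algorithm 2. Note that $H\succeq0$ and $\|H-\Sigma\|\le2\varepsilon$. The functions $\psi_j$ are nonnegative on $[0,\infty)$. Their sum is $x$ if $k$ is odd and $x-g_m(x)$ if $k$ is even. Put
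$$
F_j=\psi_j(\Sigma)^{1/2},\qquad \hat F_j=\psi_j(H)^{1/2},\qquad \eta_j=3\varepsilon\theta^{-j}.
$$

*Step 1: perturbation of the components.* We claim that
$$
\|F_j\|\le\theta^{j-1},\qquad\|F_j-\hat F_j\|\le\eta_j\qquad(1\le j\le k'). \tag{7}
$$
The first bound holds because $\psi_j\le g_{j-1}\le\theta^{2j-2}$ on $[0,1]$.

For the second, suppose first that $j\le m$, and write $t=t_j$. We have $\psi_j=\varphi^2w$, where $\varphi(x)=x/(x+t)$ and
$$
w(x)=\begin{cases}x+t,&j=1,\\[2pt] (t_{j-1}-t)\,\dfrac{x+t}{x+t_{j-1}},&j\ge2.\end{cases}
$$
Let $c=1$ if $j=1$ and $c=1-\theta^2$ otherwise. Then $ct\le w(x)\le x+t$ for $x\ge0$. We also have $\|w(\Sigma)-w(H)\|\le2c^2\varepsilon$. This is immediate for $j=1$. For $j\ge2$ it follows from the resolvent identity, since $w(x)=ct_{j-1}-c^2t_{j-1}^2/(x+t_{j-1})$. The resolvent identity also gives
$$
F_j-\hat F_j=t(H+tI)^{-1}(\Sigma-H)(\Sigma+tI)^{-1}w(\Sigma)^{1/2}+\varphi(H)\big[w(\Sigma)^{1/2}-w(H)^{1/2}\big].
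$$
The first term has norm at most $2\varepsilon/\sqrt t$, because $w(x)\le x+t$. By (F4), the second has norm at most $2c^2\varepsilon/(2\sqrt{ct})\le\varepsilon/\sqrt t$. Their sum is at most $\eta_j$.

It remains to treat odd $k$ and $j=m+1$. We have $\|g_m(\Sigma)-g_m(H)\|\le2\varepsilon$, directly if $m=0$ and by the resolvent identity otherwise. Here $\varepsilon=\theta^{2j}$, so (F4) gives $\|F_j-\hat F_j\|\le\sqrt2\,\theta^j\le\eta_j$. This proves (7).

*Step 2: feasibility of (4).* Let $F_{ji}$ and $\hat F_{ji}$ be the rows of $F_j$ and $\hat F_j$ in block $i$, so that $M_{ji}=\hat F_{ji}\hat F_{ji}^T$. Take $G_{ji}=F_{ji}\hat F_{ji}^\dagger$. Then $G_{ji}\hat F_{ji}=F_{ji}\Pi_{ji}$, where $\Pi_{ji}$ is the orthogonal projector onto the row space of $\hat F_{ji}$. Hence
$$
\sum_jG_{ji}M_{ji}G_{ji}^T=\sum_jF_{ji}\Pi_{ji}F_{ji}^T\preceq\sum_j\psi_j(\Sigma)_{ii}\preceq\Sigma_{ii},
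$$
and, by (7),
$$
\|(I-G_{ji})M_{ji}^{1/2}\|=\|(I-G_{ji})\hat F_{ji}\|=\|(\hat F_{ji}-F_{ji})\Pi_{ji}\|\le\eta_j.
$$
From now on, let the $G_{ji}$ be any solution of (4).

*Step 3: validity and rank.* The matrix $\sum_jG_j\psi_j(H)G_j^T$ is semidefinite. By (4), replacing its diagonal blocks adds a semidefinite matrix, so $\tilde\Sigma$ is valid.

Fix a union of blocks $S$, and let $\nu$ be the cut rank of $\hat\Sigma$ at $S$. For $t>0$, the block inversion formula shows that $(H+tI)^{-1}$ also has cut rank $\nu$ at $S$. We have $g_0(H)=H$ and $g_j(H)=t_jI-t_j^2(H+t_jI)^{-1}$, so every $g_j(H)$ has cut rank $\nu$. Thus $\psi_j(H)$ has cut rank at most $2\nu$ for $j\le m$, and the additional component for odd $k$ has cut rank $\nu$. Block diagonal congruence does not increase cut ranks, and the diagonal blocks do not affect them. The total is at most $k\nu$.

*Step 4: error.* Put $\tilde F_{ji}=G_{ji}\hat F_{ji}$. By (4) and (7), $\|\tilde F_{ji}-F_{ji}\|\le2\eta_j$. We have $\eta_j\theta^{j-1}=3\theta^k$. Since $2j\le k+1$, we also have $\eta_j^2\le9\varepsilon\le9\theta^k$. Therefore
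$$
\|\tilde F_{ji}\tilde F_{jl}^T-F_{ji}F_{jl}^T\|\le4\eta_j\theta^{j-1}+4\eta_j^2\le48\,\theta^k.
$$
For $i\ne l$, we have $\tilde\Sigma_{il}=\sum_j\tilde F_{ji}\tilde F_{jl}^T$. The block $\Sigma_{il}$ equals $\sum_jF_{ji}F_{jl}^T$ when $k$ is odd. When $k$ is even, it has the additional term $g_m(\Sigma)_{il}$, whose norm is at most $t_m=\theta^k$. The error in this block is thus at most $24(k+1)\theta^k$ for odd $k$ and $(24k+1)\theta^k$ for even $k$.

The diagonal blocks have no error. The final bound follows because the norm of a block matrix is at most the norm of its matrix of block norms. ∎
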